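\documentclass{amsart}
\usepackage{amsmath,amssymb}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\ZZ{{\mathbb Z}}
\def\NN{{\mathbb N}}
\def\Rc{{\mathcal R}}
\def\Ac{{\mathcal A}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{How many bends does a robot's finger need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We count the joints that the Lai--Loreti robot finger must bend in order to come within $\eps$ of a target. For almost every scaling ratio $\rho<\sqrt2$, every rotation angle and almost every point of the workspace, the minimum is $(1+o(1))\log\log(1/\eps)/\log(s-1)$, where $\rho^s=2$. For $\rho>\sqrt2$, and for Pisot and Salem ratios, almost every point requires at least a constant times $\log(1/\eps)$ bends.
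\end{abstract}
\maketitle

\section{Introduction}
In the robot hand of Lai and Loreti \cite{LL14}, a finger is a planar chain whose $j$-th phalanx has length $0$ or $\rho^{-j}$, and whose joints are either straight or bent by a fixed angle $\omega\in(0,\pi)$. Their reachability results concern full-rotation configurations, in which every joint is bent. These are expansions in the complex base $\rho e^{i\omega}$, and they fill any given disc when $\rho$ is close to $1$. A target is then approached within $\eps$ at a cost of order $\log(1/\eps)$ bends.

This paper shows how far that cost can be lowered. Let $B(z,\eps)$ be the least number of bends in a configuration ending within $\eps$ of $z$, and put $s=\log2/\log\rho$. Our main result, Theorem \ref{main}, states that for almost every $\rho\in(1,\sqrt2)$, every $\omega$ and almost every point $z$ of the workspace,
\begin{equation}\label{law}
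B(z,\eps)=(1+o(1))\,\frac{\log\log(1/\eps)}{\log(s-1)}\qquad(\eps\to0).
\end{equation}
The lower bound holds for every $\rho<\sqrt2$. For $\rho=2^{1/m}$, with $m\ge3$ an integer, the formula holds with a bounded error (Theorem \ref{roots}). When $\rho$ is close to $1$, we also reach \emph{every} point of a given disc with $O(\log\log(1/\eps))$ bends. This holds for almost every such $\rho$, and with the sharp constant for $\rho=2^{1/m}$ unless $\rho e^{i\omega}$ is an algebraic unit (Theorem \ref{disc}).

The restrictions on $\rho$ in (\ref{law}) cannot be dropped. The law fails at $\rho=\sqrt2$. Above $\sqrt2$, or at a Pisot or Salem ratio, the cost of full rotation is optimal up to a constant factor for almost every target (Theorems \ref{lower} and \ref{linear}).

The mechanism is as follows. A straight run of $n$ phalanxes can take up to $2^n$ lengths. It may therefore set one coordinate of the tip with relative accuracy about $2^{-n}=\rho^{-sn}$, far below the size of its last phalanx. That coordinate needs no attention during the next $(s-1)n$ steps, which can form a second straight run. When $s>2$ the runs grow geometrically.

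\subsection{Previous work and motivations}
Optimization over digit sequences is among the directions proposed at the end of \cite{LL14}. The disc theorem used there is due to Komornik and Loreti \cite{KL07}. Later, Hare and Sidorov \cite{HS16} proved that the full-rotation set has interior points for $\rho\le2^{1/4}$. Shmerkin and Solomyak \cite{SS16} proved that it has positive area for $\rho<\sqrt2$, outside a zero-dimensional set of bases. Read in the finger model, all these results use a number of bends proportional to the number of phalanxes. We know of no earlier sublinear bound, and of no earlier lower bound for $B$.

The lengths of a straight run form a finite Bernoulli convolution. Their fine distribution is studied in \cite{Gar62,EK98,PS00,BS09,Bak15}. The almost-everywhere results at the scale $2^{-n}$ that we know rest on transversality, which fails when $1/\rho>0.67$, hence throughout our range. We use instead the decoupling theorem of Bourgain, Demeter and Guth \cite{BDG16}, and obtain smoothness down to the scale $2^{-(1-\eta)n}$ for almost every $\rho\in(1,2)$ (Proposition \ref{fine}). The way we apply decoupling comes from Gan, Guo and Wang \cite{GGW} and Pramanik and Seeger \cite{PrS07}. In particular, Lemma \ref{smooth} is a variant of a local smoothing estimate of Chen, Guo and Yang \cite[Proposition 5.2]{CGY}. Lemma \ref{steer} adapts a device of Erd\H os and Komornik \cite{EK98}.

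\subsection{Organization of the paper}
Section 2 fixes the notation and Section 3 contains the lower bounds. Section 4 studies a single straight run. In Section 5 the runs are put together and (\ref{law}) is proved. Section 6 deals with whole discs.

\section{The model}
Fix $\rho>1$ and $\omega\in(0,\pi)$, and set
$$x=\frac1\rho,\qquad \zeta=e^{-i\omega},\qquad L=\frac1{\rho-1},\qquad s=\frac{\log2}{\log\rho}.$$
Thus $\rho<\sqrt2$ means $s>2$. Given an extension control $\mathbf u\in\{0,1\}^\NN$ and a rotation control $\mathbf v\in\{0,1\}^\NN$, the $k$-th junction of the finger is
$$z_k(\mathbf u,\mathbf v)=\sum_{j=1}^k u_jx^j\zeta^{v_1+\dots+v_j}.$$
Finite controls are padded with zeros. We always have $|z_\infty-z_k|\le Lx^k$. The \emph{asymptotic reachable workspace} $\Rc$ is the set of all points $z_\infty(\mathbf u,\mathbf v)$, and $\Rc(\mathbf v)$ is the compact subset obtained with a fixed $\mathbf v$.

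A \emph{bend} is an index $j$ with $v_j=1$. For $z\in\CC$ and $0<\eps<1/10$ we define
$$B(z,\eps)=\min\{v_1+\dots+v_k:\ k\ge0,\ |z-z_k(\mathbf u,\mathbf v)|\le\eps\},$$
the minimum being over all controls, with $\min\emptyset=\infty$. Clearly $B(z,\eps)=O(\log(1/\eps))$ on $\Rc$.

Write the bends as $t_1+1<t_2+1<\cdots$ and put $t_0=0$. The \emph{$r$-th run} consists of the phalanxes $t_r<j\le t_{r+1}$. It has $n_r=t_{r+1}-t_r$ phalanxes, all with direction $\zeta^r$. The junction $z_{t_{r+1}}$ is reached with $r$ bends and lies within $Lx^{n_r}$ of $z_\infty$. Hence, if $\sigma>1$ and $n_r\ge\sigma^r$ for all $r$, then
\begin{equation}\label{count}
B(z,\eps)\le\frac{\log\log(1/\eps)}{\log\sigma}+O(1)\qquad\text{uniformly for }z\in\Rc(\mathbf v).
\end{equation}
Moreover, if a junction $z_k$ is reached with $b$ bends, then concatenating controls gives
\begin{equation}\label{prefix}
B(z_k+x^k\zeta^bw,\eps)\le k+B(w,\eps)\qquad(w\in\CC).
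\end{equation}
``Almost every'' refers to Lebesgue measure. The letters $c,C$ denote positive constants that may change from line to line.

\section{How many bends are necessary}
\begin{Theorem}\label{lower}
Let $\omega\in(0,\pi)$. For almost every $z\in\CC$ and all small $\eps$,
\begin{align*}
B(z,\eps)&\ge\frac{\log\log(1/\eps)}{\log(s-1)}-C(z)&&\text{if }1<\rho<\sqrt2,\\
B(z,\eps)&\ge c(z)\sqrt{\frac{\log(1/\eps)}{\log\log(1/\eps)}}&&\text{if }\rho=\sqrt2.
\end{align*}
\end{Theorem}

\begin{proof}
For $t\ge0$ and $1\le r\le t+1$, let $\Sigma(t,r)$ be the union of the segments $z_t+[0,Lx^t]\,\zeta^r$, where $z_t$ ranges over the junctions reached with exactly $r-1$ bends. There are at most $2^t\binom t{r-1}\le\rho^{st}(t+2)^{r-1}$ such segments. Put
$$d(t,r)=x^{(s-1)t}(t+2)^{-r-2}\le x^t.$$
The $d(t,r)$-neighbourhood of $\Sigma(t,r)$ has area at most $C(t+2)^{-3}$, which is summable over all pairs $(t,r)$. By the Borel--Cantelli lemma, and since segments have zero area, for almost every $z$ there is $c>0$ such that
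\begin{equation}\label{far}
\dist(z,\RR)\ge c,\qquad \dist(z,\Sigma(t,r))\ge c\,d(t,r)\quad\text{for all }t,r.
\end{equation}

Fix such a $z$, write $\eps=x^T$, and take a configuration with $B$ bends ending within $\eps$ of $z$. Put $t_{B+1}=\infty$ and $\tau_r=\min(t_r,T)$, so that $\tau_{B+1}=T$. The junction $z_{t_{r+1}}$ lies within $(1+L)x^{\tau_{r+1}}$ of $z$. It belongs to $\RR$ if $r=0$, and to $\Sigma(t_r,r)$ if $1\le r\le B$. So (\ref{far}) gives
\begin{equation}\label{rec}
\tau_1\le C,\qquad \tau_{r+1}\le(s-1)\tau_r+Cr\log(\tau_r+2)\quad(1\le r\le B),
\end{equation}
with $C$ independent of $\eps$ and of the configuration. (If $t_r>T$, then $\tau_{r+1}=\tau_r$ and the inequality is trivial.)

If $s=2$, summing (\ref{rec}) gives $T\le C+CB^2\log(T+2)$, which is the second claim.

Let $s>2$. By induction, (\ref{rec}) yields $\tau_r+2\le A^r$ for a large constant $A$. Substituting this into the logarithm, we get $\tau_{r+1}\le(s-1)\tau_r+Cr^2$. Since $\sum r^2(s-1)^{-r}$ converges, $\tau_r\le C(s-1)^r$. Hence $T\le C(s-1)^{B}$, which is the first claim.
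\end{proof}

Recall that a real algebraic integer $\rho>1$ is a Pisot or Salem number if all its other conjugates have modulus at most $1$.

\begin{Theorem}\label{linear}
Let $\omega\in(0,\pi)$. Suppose that $\rho>\sqrt2$, or that $\rho$ is a Pisot or Salem number. Then there is $\gamma=\gamma(\rho)>0$ such that, for almost every $z\in\CC$, we have $B(z,\eps)\ge\gamma\log(1/\eps)$ for all small $\eps$.
\end{Theorem}

\begin{proof}
Let $N_n$ be the number of distinct sums $\sum_{j=1}^nu_jx^j$. We claim that $N_n\le Ag^n$ for some $A\ge1$ and $g<\rho^2$. If $\rho>\sqrt2$, take $g=2$. If $\rho$ is a Pisot or Salem number of degree $D$, we argue as in \cite{Gar62}. A non-zero number $\sum_{j<n}c_j\rho^j$ with $c_j\in\{0,\pm1\}$ has norm at least $1$ in modulus, and its other conjugates have modulus at most $n$. So its own modulus is at least $n^{1-D}$, and $N_n\le1+Ln^{D-1}\rho^n$. This proves the claim.

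The number of junctions $z_k$ reached with at most $\beta k$ bends is therefore at most
$$\sum_{r\le\beta k}\binom krA^{r+1}g^k.$$
For small $\beta>0$ this is $O(g_1^k)$ with $g_1<\rho^2$. The discs of radius $(1+L)x^k$ about these junctions have total area summable in $k$, so almost every $z$ lies in only finitely many of them. For such $z$ we have $B(z,x^k)>\beta k$ for all large $k$. The theorem follows because $B$ is monotone in $\eps$.
\end{proof}

\begin{Remark}
Several bends separated only by retracted phalanxes produce a single corner of the chain. Both theorems remain true if we count corners instead of bends. Indeed, cut the chain at its corners. If the $r$-th piece starts with phalanx $t+1$, the first $r$ directions are $\zeta^{k_1},\dots,\zeta^{k_r}$ with $0\le k_1<\dots<k_r\le t+1$. This multiplies the counts above by at most $\binom{t+2}r$, which affects only the constants.
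\end{Remark}

\section{Straight runs and expansions in non-integer bases}
\subsection{Roots of two}
For these ratios the lengths of a run are as dense as their number allows.

\begin{Lemma}\label{dense}
Let $\rho=2^{1/m}$ with $m\ge2$ an integer. There is $C_0$ such that, whenever $m$ divides $n$, every $y\in[-L/4,L/4]$ lies within $C_02^{-n}$ of a sum $\sum_{j=1}^n(u_j-\frac12)x^j$ with $u_j\in\{0,1\}$.
\end{Lemma}

\begin{proof}
We may assume that $n$ is large. Put $H=\rho^n=2^{n/m}$ and $\alpha(a)=\sum_{k=0}^{m-1}a_k\rho^k$ for $a\in\RR^m$. The numbers $H\sum_{j\le n}u_jx^j$ are exactly the $\alpha(a)$ with integer coordinates $0\le a_k<H$. For $Q\ge1$ the symmetric convex body
$$K_Q=\{a\in\RR^m:\ |a_1|,\dots,|a_{m-1}|\le Q,\ |\alpha(a)|\le Q^{1-m}\}$$
has volume $2^m$ and lies in $[-CQ,CQ]^m$. If $a\ne0$ is an integer point of $\theta K_Q$, then $\alpha(a)$ is a non-zero algebraic integer whose norm is at most $C\theta^m$ in modulus. So the first successive minimum of $K_Q$ is bounded below, independently of $Q$. By Minkowski's second theorem the last one is bounded above. Hence every translate of $C_1K_Q$ contains an integer point, with $C_1=C_1(m)$.

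Let $y'=y+\frac12\sum_{j\le n}x^j$, and let $a^*$ have all its coordinates equal to $Hy'/L\in[H/5,3H/4]$. Since $\sum_{k<m}\rho^k=L$, we have $\alpha(a^*)=Hy'$. Take $Q=cH$ with $c$ small. An integer point $a\in a^*+C_1K_Q$ then has its coordinates in $(0,H)$, and $|\alpha(a)/H-y'|\le CH^{-m}=C2^{-n}$.
\end{proof}

\subsection{Almost every base}
We use the following form of the decoupling theorem of \cite{BDG16}; see \cite[Theorem 1.2 and Lemma 3.6]{GLYZ}. Let $d\ge1$, $p=d(d+1)$ and $A,\eta>0$. Let $N$ be a power of $2$, and divide $[0,1]$ into intervals $I$ of length $1/N$. If each $g_I\in L^p(\RR^d)$ has Fourier support within distance $AN^{-d}$ of the arc $\{(\theta,\dots,\theta^d):\theta\in I\}$, then
\begin{equation}\label{dec}
\Big\|\sum_Ig_I\Big\|_p\le C_{d,A,\eta}\,N^\eta\Big(\sum_I\|g_I\|_p^2\Big)^{1/2}.
\end{equation}

For $a\in\RR^{d+1}$ put $P_a(\theta)=\sum_{k=0}^da_k\theta^k$. For a function $F$ on $[0,1]\times\RR$ put
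$$\Ac_dF(a)=\int_0^1F(\theta,P_a(\theta))\,d\theta.$$
Convolutions of $F$ are taken in the second variable.

\begin{Lemma}\label{smooth}
Let $d\ge0$, $p\ge\max(1,d(d+1))$, $\eta>0$ and $\widehat\psi\in C_c^\infty(\RR\setminus\{0\})$. For every $H\ge1$ and every translate $V$ of $\RR\times[-H,H]^d$,
$$\|\Ac_d(F*\psi)\|_{L^p(V)}\le C_{d,p,\eta,\psi}\,H^\eta\|F\|_p.$$
\end{Lemma}

\begin{proof}
The substitution
\begin{equation}\label{shear}
F(\theta,y)\mapsto F(\theta,y+P_b(\theta))
\end{equation}
translates $\Ac_dF$ by $b$. It preserves $\|F\|_p$ and the Fourier support of each $F(\theta,\cdot)$. So the position of $V$ is irrelevant.

We argue by induction on $d$. The case $d=0$ is Minkowski's inequality. Let $d\ge1$. The case $p=\infty$ is trivial, so by interpolation we may take $p=d(d+1)$. Let $N\ge2^{d+1}$ be a power of $2$, to be chosen in terms of $d$ and $\eta$. We split $\widehat\psi$ by a partition of unity and rescale $y$ in each piece. It then suffices to bound $\Ac_d$ on the class $\mathcal F$ of those $F\in L^p$ for which every $F(\theta,\cdot)$ has Fourier support in $[1-N^{-d},1+N^{-d}]$.

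For $0<Q\le H$ let $V_Q=\RR\times[-H,H]^{d-1}\times[-Q,Q]$. Let $S(Q)$ be the least constant such that $\int_{V_Q}|\Ac_dF|^p\le S(Q)\|F\|_p^p$ on $\mathcal F$. Fixing $a_d$, absorbing $a_d\theta^d$ into $F$ by (\ref{shear}) and using the induction hypothesis, we get
\begin{equation}\label{base}
S(Q)\le C_{N,\eta}\,QH^\eta.
\end{equation}
We claim that, with $C_\eta$ independent of $N$,
\begin{equation}\label{step}
S(Q)\le C_\eta N^\eta S(Q/N^d)\qquad(N^d\le Q\le H).
\end{equation}

Write $\Ac_dF=\sum_IG_I$, where $G_I(a)=\int_IF(\theta,P_a(\theta))\,d\theta$ and $|I|=1/N$. Let
$$w(a)=w_0(a_1/H,\dots,a_{d-1}/H,a_d/Q),$$
where $w_0$ is a fixed Schwartz function with compact Fourier support and $|w_0|\ge1$ on $[-1,1]^d$. For fixed $a_0$, the function $wG_I$ of $(a_1,\dots,a_d)$ has Fourier support within $CN^{-d}$ of the arc over $I$. We apply (\ref{dec}) and H\"older's inequality, and integrate in $a_0$:
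$$\int_{V_Q}|\Ac_dF|^p\le C_\eta N^{p/2-1+\eta}\sum_I\int_{\RR^{d+1}}|wG_I|^p.$$
For $I=[\theta_0,\theta_0+1/N]$ put $F_I(\theta,y)=F(\theta_0+\theta/N,y)$, and define $b$ by $P_b(\theta)=P_a(\theta_0+\theta/N)$. Then $F_I\in\mathcal F$, and
$$G_I(a)=N^{-1}\Ac_dF_I(b),\qquad \|F_I\|_p^p=N\|F\|_{L^p(I\times\RR)}^p.$$
The linear map $a\mapsto b$ has determinant $N^{-p/2}$. It sends $V_Q$ into $V_{Q/N^d}$, because $N\ge2^{d+1}$. Covering $\RR^{d+1}$ by translates of $V_Q$ and using the decay of $w$, we find
$$\int|wG_I|^p\le CN^{-p+p/2+1}S(Q/N^d)\|F\|_{L^p(I\times\RR)}^p.$$
Summation over $I$ proves (\ref{step}).

Now choose $N$ so that $C_\eta\le N^\eta$. Starting from $Q=H$, apply (\ref{step}) until $Q<N^d$, and then apply (\ref{base}). This gives $S(H)\le CH^{3\eta}$, which suffices since $\eta$ is arbitrary.
\end{proof}

From now on $\psi$ is real and even, $\widehat\psi\in C_c^\infty(\RR\setminus\{0\})$, and $\sum_{l\in\ZZ}\widehat\psi(2^{-l}\xi)=1$ for $\xi\neq0$. Put $\psi_l(y)=2^l\psi(2^ly)$. Let $\mu_{n,x}$ be the law of
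$$X_{\mathbf u}(x)=\sum_{j=1}^nu_jx^j$$
for $\mathbf u$ uniform in $\{0,1\}^n$.

\begin{Proposition}\label{fine}
For every compact interval $J\subset(1/2,1)$ and every $\eta\in(0,1/2)$ there are $c,C>0$ such that
$$\int_J\|\mu_{n,x}*\psi_l\|_1\,dx\le C2^{-cl}\qquad\text{whenever }0\le l\le(1-\eta)n.$$
\end{Proposition}

\begin{proof}
Put $\delta=2^{-l}$. Fix $x_1\in(1/2,\min J)$ and define $s_1>1$ by $x_1^{s_1}=1/2$.

\emph{Step 1: separation of derivatives.} The power series $g=\pm1+\sum_{j\ge1}c_jx^j$ with $c_j\in\{0,\pm1\}$ form a compact family of non-zero analytic functions on the unit disc. Hence there is $M$ such that $\max_{k\le M}|g^{(k)}|\ge c$ on $J$ for all of them. Otherwise some limit of such series would vanish to infinite order at a point of $J$.

If $\mathbf u$ and $\mathbf u'$ first differ at the index $j$, then $x^{-j}(X_{\mathbf u}-X_{\mathbf u'})$ belongs to this family. By the Leibniz rule,
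\begin{equation}\label{jets}
\max_{k\le M}\big|(X_{\mathbf u}-X_{\mathbf u'})^{(k)}(x)\big|\ge cj^{-M}x^j\ge cx_1^j\qquad(x\in J).
\end{equation}

\emph{Step 2: Taylor polynomials.} Choose an integer $d\ge\max(M,1)$ and $\kappa>0$ such that
$$1+\kappa\le\Big(1-\frac{2M}{d+1}\Big)s_1,\qquad 1+\kappa\le\frac1{1-\eta}.$$
Divide $J$ into intervals of a common length $h\le1$ comparable to $\delta^{2/(d+1)}$, and fix one of them, $[x_0,x_0+h]$. Each derivative of $X_{\mathbf u}$ is bounded on $J$, uniformly in $n$ and $\mathbf u$. Hence, for $0\le\theta\le1$,
$$\frac{X_{\mathbf u}(x_0+h\theta)}{\delta}=P_{a(\mathbf u)}(\theta)+O(\delta),\qquad a(\mathbf u)_k=\frac{h^kX_{\mathbf u}^{(k)}(x_0)}{k!\,\delta}.$$
All the vectors $a(\mathbf u)$ lie in $[-H,H]^{d+1}$ with $H=C/\delta\ge1$.

Suppose that $a(\mathbf u)$ and $a(\mathbf u')$ lie in the same unit cube, and that $\mathbf u,\mathbf u'$ first differ at $j$. By (\ref{jets}) we have $x_1^j\le C\delta h^{-M}$, so $2^{-j}\le C\delta^{1+\kappa}$. Also $2^{-n}\le\delta^{1+\kappa}$. Therefore
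\begin{equation}\label{cube}
2^{-n}\,\#\{\mathbf u:\ a(\mathbf u)\in Q\}\le C\delta^{1+\kappa}\quad\text{for every unit cube }Q.
\end{equation}

\emph{Step 3: duality.} The mean of $\|\mu_{n,x}*\psi_l\|_1$ over $[x_0,x_0+h]$ equals
$$\int_0^1\!\!\int_\RR\Big|2^{-n}\sum_{\mathbf u}\psi\Big(y-\frac{X_{\mathbf u}(x_0+h\theta)}\delta\Big)\Big|\,dy\,d\theta.$$
With an error $O(\delta)$, we may replace $X_{\mathbf u}/\delta$ by $P_{a(\mathbf u)}(\theta)$ and restrict to $|y|\le C/\delta$. Let $F(\theta,y)$ be the sign of the resulting sum on this region, and $0$ elsewhere. The mean is then
$$2^{-n}\sum_{\mathbf u}G(a(\mathbf u))+O(\delta),\qquad G=\Ac_d(F*\psi).$$

Let $p=d(d+1)$, so that $\|F\|_p^p\le C/\delta$. The function $G$ is bounded and its Fourier support lies in a fixed ball. Writing $G$ as its own convolution with a fixed Schwartz function, we get for each unit cube $Q$
$$\sup_Q|G|^p\le C\int|G(a)|^p\,(1+\dist(a,Q))^{-3(d+1)}\,da.$$
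We sum over the lattice cubes that meet $[-H,H]^{d+1}$, and apply Lemma \ref{smooth} on translates of $\RR\times[-H,H]^d$. This gives $\sum_Q\sup_Q|G|^p\le C\delta^{-1-\kappa/2}$. By H\"older's inequality and (\ref{cube}),
$$\Big|2^{-n}\sum_{\mathbf u}G(a(\mathbf u))\Big|^p\le C\delta^{1+\kappa}\sum_Q\sup_Q|G|^p\le C\delta^{\kappa/2}.$$
The bound is uniform over the subintervals of $J$, and the proposition follows.
\end{proof}

Set
$$e_n(x,\eta)=\max_{\eta n\le l\le(1-\eta)n}\|\mu_{n,x}*\psi_l\|_1,$$
an empty maximum being $0$. By Proposition \ref{fine}, $\int_Je_n(x,\eta)\,dx$ decays exponentially in $n$. Taking countably many $J$ and $\eta$, we obtain a null set $E\subset(1,2)$ such that
\begin{equation}\label{good}
\sum_{n\ge1}n\,e_n(1/\rho,\eta)<\infty\qquad\text{for all }\rho\in(1,2)\setminus E\text{ and }\eta\in(0,1/2).
\end{equation}
The angle $\omega$ plays no part in the definition of $E$.

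\section{Reachability with few bends}
We first show that a single, very sparse rotation control already covers a positive area.

\begin{Proposition}\label{area}
Let $\rho\in(1,\sqrt2)\setminus E$, $\omega\in(0,\pi)$ and $1<\sigma<s-1$. If $\mathbf v$ has runs of sizes $n_r=\lceil\sigma^r\rceil$, then $\Rc(\mathbf v)$ has positive area.
\end{Proposition}

\begin{proof}
Let $\nu$ be the law of $z_\infty(\mathbf u,\mathbf v)$ when the $u_j$ are independent fair digits. It is supported on $\Rc(\mathbf v)$. It is the convolution of the measures $\nu_r$, where $\nu_r$ is the image of $\mu_{n_r,x}$ under $y\mapsto x^{t_r}\zeta^ry$.

Let $\Psi$ be a radial Schwartz function on $\RR^2$, with $\widehat\Psi$ supported in an annulus and $\sum_l\widehat\Psi(2^{-l}\xi)=1$ for $\xi\ne0$. Put $\Psi_l=4^l\Psi(2^l\,\cdot)$. We prove that $\sum_{l\ge0}\|\nu*\Psi_l\|_1<\infty$, which implies that $\nu$ is absolutely continuous.

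Since $1$ and $\zeta$ are not parallel, we can write $\Psi=\Psi^0+\Psi^1$, where $\Psi^k$ is a Schwartz function and $c\le|\langle\xi,\zeta^k\rangle|\le C$ on its Fourier support. Fix any $r$, rotate this splitting by $\zeta^r$ and dilate it by $2^l$. On the Fourier support of the $k$-th piece we have
$$\widehat{\nu_{r+k}}(\xi)=\widehat{\mu_{n_{r+k},x}}\big(x^{t_{r+k}}\langle\xi,\zeta^{r+k}\rangle\big),$$
and the argument on the right has modulus comparable to $2^{l-t_{r+k}/s}$. Only boundedly many of the functions $\psi_{l'}$ contribute at such frequencies. Consequently, for every $r$ and $l$,
\begin{equation}\label{two}
\|\nu*\Psi_l\|_1\le C\sum_{k=0}^1\ \sum_{|l'-(l-t_{r+k}/s)|\le C}\|\mu_{n_{r+k},x}*\psi_{l'}\|_1.
\end{equation}

Since $1+\sigma<s$, we can fix $\eta>0$ with $(1+\sigma)/s+2\eta\sigma^2<1-2\eta$. Put $l_r=t_{r+1}/s+2\eta n_{r+1}$. If $l_r\le l<l_{r+1}$, then
\begin{align*}
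2\eta n_r&\le l-t_r/s\le(n_r+n_{r+1})/s+2\eta n_{r+2},\\
2\eta n_{r+1}&\le l-t_{r+1}/s\le n_{r+1}/s+2\eta n_{r+2}.
\end{align*}
For large $r$ the right-hand sides are at most $(1-2\eta)n_r$ and $(1-2\eta)n_{r+1}$ respectively. So every $l'$ in (\ref{two}) satisfies $\eta n_{r+k}\le l'\le(1-\eta)n_{r+k}$. There are $O(n_r)$ values of $l$ in $[l_r,l_{r+1})$, whence
$$\sum_{l_r\le l<l_{r+1}}\|\nu*\Psi_l\|_1\le Cn_r\big(e_{n_r}(x,\eta)+e_{n_{r+1}}(x,\eta)\big).$$
The $n_r$ are eventually distinct, so this is summable in $r$ by (\ref{good}).
\end{proof}

Self-similarity spreads a positive area over almost all of the workspace.

\begin{Lemma}\label{spread}
Suppose that $\sigma>1$, that $n_r\ge\sigma^r$ for all $r$, and that $\Rc(\mathbf v)$ has positive area. Then for almost every $z\in\Rc$,
$$B(z,\eps)\le\frac{\log\log(1/\eps)}{\log\sigma}+O_z(1).$$
\end{Lemma}

\begin{proof}
Let $A$ be the union of the sets $z_k+x^k\zeta^b\Rc(\mathbf v)$ over all finite configurations, where $k$ is the number of phalanxes and $b$ the number of bends. By (\ref{count}) and (\ref{prefix}), the bound holds on $A$. For every $z\in\Rc$ and every $k$, the disc of radius $2Lx^k$ about $z$ contains one of these sets, and that set fills a fixed proportion of the disc. So $\Rc\setminus A$ has no Lebesgue density point, and it is null.
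\end{proof}

\begin{Theorem}\label{main}
Let $\rho\in(1,\sqrt2)$ lie outside the null set $E$, and let $\omega\in(0,\pi)$ be arbitrary. Then $\Rc$ has positive area, and for almost every $z\in\Rc$,
$$\lim_{\eps\to0}\frac{B(z,\eps)}{\log\log(1/\eps)}=\frac1{\log(s-1)}.$$
\end{Theorem}

\begin{proof}
The lower bound is Theorem \ref{lower}. For the upper bound, apply Proposition \ref{area} and Lemma \ref{spread} along a sequence $\sigma\uparrow s-1$.
\end{proof}

\begin{Example}
Let $\omega=\pi/2$ and $\rho\le\sqrt2$. The full-rotation configurations fill a rectangle, because the even and the odd phalanxes each give all expansions in the base $-\rho^2$. At the smallest Pisot number $\rho=1.3247\ldots$, Theorem \ref{linear} shows that almost every point of the rectangle costs order $\log(1/\eps)$ bends. For almost every nearby ratio the cost is of order $\log\log(1/\eps)$. In particular $E$ is not empty.
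\end{Example}

For roots of two the construction is explicit and more precise.

\begin{Theorem}\label{roots}
Let $\rho=2^{1/m}$ with $m\ge3$ an integer, and let $\omega\in(0,\pi)$. There is a rotation control $\mathbf v$ with $n_r\ge(m-1)^r$ such that $\Rc(\mathbf v)$ has interior points. For almost every $z\in\Rc$,
$$B(z,\eps)=\frac{\log\log(1/\eps)}{\log(m-1)}+O_z(1).$$
\end{Theorem}

\begin{proof}
Put $h=L/12$. Choose positive multiples $D<n_0$ of $m$ with $C_0x^D\le h$, where $C_0$ is given by Lemma \ref{dense}. Define $n_{r+1}=(m-1)n_r-D$. Then $n_{r+1}-D\ge(m-1)(n_r-D)$, so $n_r\ge(m-1)^r$. Since $2^{-n_r}=x^{mn_r}=x^{n_r+n_{r+1}+D}$, we also have
$$C_0\,x^{t_r}2^{-n_r}\le hx^{t_{r+2}}.$$
Consider the parallelograms
$$U_r=\{\alpha\zeta^r+\beta\zeta^{r+1}:\ \alpha,\beta\in\RR,\ |\alpha|\le3hx^{t_r},\ |\beta|\le hx^{t_{r+1}}\}.$$
Given a point of $U_r$, Lemma \ref{dense} provides digits for the $r$-th run such that
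$$\alpha'=\alpha-\sum_{t_r<j\le t_{r+1}}(u_j-\tfrac12)x^j\quad\text{satisfies}\quad|\alpha'|\le hx^{t_{r+2}}.$$
Because $\zeta^r+\zeta^{r+2}=2\zeta^{r+1}\cos\omega$, the remainder is
$$\alpha'\zeta^r+\beta\zeta^{r+1}=(\beta+2\alpha'\cos\omega)\zeta^{r+1}-\alpha'\zeta^{r+2}\in U_{r+1}.$$
The sets $U_r$ shrink to $0$. Iterating, we see that $\Rc(\mathbf v)$ contains the translate of $U_0$ by $\frac12\sum_jx^j\zeta^{v_1+\dots+v_j}$. The last assertion follows from Lemma \ref{spread} and Theorem \ref{lower}, since $s=m$.
\end{proof}

\begin{Remark}
If $n_0$ is large, the configurations that fill this parallelogram are not self-intersecting. The $r$-th run has length at least $Lx^{t_r}/8$, so the end of run $r+1$ is at distance at least $Lx^{t_{r+1}}(\sin\omega)/8$ from the line of run $r$. The rest of the finger has length at most $Lx^{t_{r+2}}$ and cannot return to that line.
\end{Remark}

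\section{Reaching every point of a disc}
We use the following theorem of Komornik and Loreti \cite{KL07}. Given a non-real $e^{i\varphi}$ and $R>0$, if $\Lambda=|\Lambda|e^{i\varphi}$ and $|\Lambda|>1$ is close enough to $1$, then every $z$ with $|z|\le R$ equals $\sum_{l\ge1}a_l\Lambda^{-l}$ for some digits $a_l\in\{0,1\}$.

Put $\lambda=\rho e^{i\omega}$. The next lemma says that a bounded number of full-rotation steps moves any target into any open set.

\begin{Lemma}\label{steer}
Given $\omega\in(0,\pi)$ and $R>0$, there is $\rho_0\in(1,2^{1/6})$ with the following property. If $1<\rho<\rho_0$, if $\lambda$ is not an algebraic unit and if $U\subset\CC$ is open and non-empty, then there is $n$ such that every $z$ with $|z|\le R$ can be written as
$$z=\sum_{j=1}^nu_j\lambda^{-j}+\lambda^{-n}w,\qquad u_j\in\{0,1\},\quad w\in U.$$
\end{Lemma}

\begin{proof}
Choose $q\in\{2,3\}$ so that $\Lambda=\lambda^q$ is not real. Take $\rho_0$ so close to $1$ that the theorem just quoted applies to $\Lambda$ and $R+1$. Note that $|\Lambda|^2<2$. By a \emph{sum} we mean a finite sum $\sum_{l\ge0}b_l\Lambda^l$ with $b_l\in\{0,1\}$.

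We claim that for all $\eta,D>0$ there are a finite set $Y$ of sums and a point $y_*\in Y$ such that every point of the disc $|y-y_*|\le D$ is within $\eta$ of $Y$.

A non-zero root of a non-zero polynomial with coefficients $0,\pm1$ is a unit. So the $2^k$ sums of degree less than $k$ are distinct. They lie in a disc of radius $C|\Lambda|^k$, hence there are arbitrarily small non-zero differences of sums. Fix a small $\eta'>0$ and multiply these differences by suitable powers of $\Lambda$. We obtain differences $d_1,d_2,\dots$ with $\eta'/|\Lambda|\le|d_i|\le\eta'$, supported on pairwise disjoint, non-adjacent intervals of exponents. After passing to a subsequence, they converge to some $d\ne0$.

Take $2K$ late terms of this sequence and multiply $K$ of them by $\Lambda$. On each of the resulting $2K$ disjoint intervals, choose either of the two sums that form the difference. The totals are sums, and they approximate as closely as we wish a translate of the grid $\{ad+b\Lambda d:\ a,b=0,\dots,K\}$. Since $\Lambda\notin\RR$, the claim follows by taking $\eta'$ small and then $K$ large.

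Now let $U$ contain the disc of radius $2\eta$ about $w_1$, and apply the claim with $D=L+|w_1|$. Let $n$ be a large multiple of $q$. Then $|\lambda^{1-n}y_*|\le1$, and each $\lambda^{1-n}y$ with $y\in Y$ is a sum of distinct powers $\lambda^{-j}$ with $1\le j<n$ and $j\equiv-1\pmod q$. Given $|z|\le R$, expand $z-\lambda^{1-n}y_*$ in base $\Lambda$ and truncate:
$$z=\lambda^{1-n}y_*+\sum_{ql\le n}a_l\lambda^{-ql}+\lambda^{-n}w_0,\qquad|w_0|\le L.$$
Replacing $y_*$ by $y\in Y$ changes $w_0$ into $w=w_0+\lambda(y_*-y)$. If $y$ is within $\eta$ of $y_*+(w_0-w_1)/\lambda$, then $w\in U$. The two groups of digits occupy different residue classes modulo $q$, so the proof is complete.
\end{proof}

\begin{Theorem}\label{disc}
Let $\omega\in(0,\pi)$ and $R>0$, and let $\rho_0$ be as in Lemma \ref{steer}. Suppose that $1<\rho<\rho_0$ and that $\rho e^{i\omega}$ is not an algebraic unit.
\begin{enumerate}
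\item[(a)] If $\rho=2^{1/m}$ with $m$ an integer, then
$$\sup_{|z|\le R}B(z,\eps)=\frac{\log\log(1/\eps)}{\log(m-1)}+O(1).$$
\item[(b)] If $\rho^2\notin E$, then as $\eps\to0$
$$\frac{1-o(1)}{\log(s-1)}\le\frac{\sup_{|z|\le R}B(z,\eps)}{\log\log(1/\eps)}\le\frac{1+o(1)}{\log(s/2-1)}.$$
\end{enumerate}
\end{Theorem}

\begin{proof}
Both lower bounds follow from Theorem \ref{lower}, applied to one typical point of the disc.

Suppose that $n_r\ge\sigma^r$ and that $\Rc(\mathbf v)$ contains a non-empty open set $U$. Lemma \ref{steer}, together with (\ref{count}) and (\ref{prefix}), then gives
$$\sup_{|z|\le R}B(z,\eps)\le\frac{\log\log(1/\eps)}{\log\sigma}+O(1).$$
In case (a), Theorem \ref{roots} supplies such a $\mathbf v$ with $\sigma=m-1$.

In case (b), let $1<\sigma<s/2-1$. Let $K$ be the set of positive area given by Proposition \ref{area} for the ratio $\rho^2$ and this $\sigma$. Let $\mathbf v$ have runs of sizes $2\lceil\sigma^r\rceil$. Separating the even phalanxes from the odd ones, as is classical for Bernoulli convolutions, we get $\Rc(\mathbf v)=K+\rho K$. This set has interior points by Steinhaus' theorem. Finally let $\sigma\uparrow s/2-1$.
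\end{proof}

\begin{Remark}
For fixed $\omega$, the hypotheses of (b) hold for almost every $\rho<\rho_0$, and the ratio of its two constants tends to $1$ as $\rho\to1$. In (a), the condition on units holds for every rational multiple of $\pi$ and excludes only countably many angles. By Theorem \ref{linear}, a bound $o(\log(1/\eps))$ on a disc for \emph{all} $\rho$ near $1$ would imply that Salem numbers do not accumulate at $1$, which is the Salem case of Lehmer's problem.
\end{Remark}

\section{Conclusions}
Full rotation is far more than the finger needs. For almost every ratio below $\sqrt2$ and almost every target in the workspace, the number of bends can be reduced from order $\log(1/\eps)$ to order $\log\log(1/\eps)$, and the best constant is $1/\log(s-1)$. Above $\sqrt2$, and at Pisot and Salem ratios, at most a constant factor can be saved for almost every target.

Two questions remain. For typical $\rho$ we have the sharp constant at almost every point, but not at every point of a disc: we do not know whether $s/2$ can be replaced by $s$ in Theorem \ref{disc}(b). At the critical ratio $\rho=\sqrt2$ we have not determined whether the lower bound of Theorem \ref{lower} is attained.

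\end{document}
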